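\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\ba{\bm{a}}
\def\bb{\bm{b}}
\def\bd{\bm{d}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\bxi{\bm{\xi}}
\def\BI{\bm{I}}
\def\BM{\bm{M}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\MM{\mathcal{M}}
\def\MR{\mathcal{R}}

\title{A short proof that an activated loss function for solving quadratic equations has no spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $\bx\in\R^n$ from $m$ quadratic equations $(\ba_k^\top\bx)^2=y_k$ with Gaussian vectors $\ba_k$. Li, Cai and Wei weighted the least squares loss by an activation function. They proved that if $m\gtrsim n$, then with high probability the resulting loss has no spurious local minima and has a direction of negative curvature at every saddle point. We give a short proof of their theorem. Away from the origin, a single differential inequality on the line through $\bx$ and the point under study handles all critical points at once. The Hessian matrix is never computed, and the probabilistic work reduces to one lemma about a fixed function of five variables. The conclusion holds for all $\bx$ simultaneously.
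\end{abstract}

\section{Introduction}\label{sec:introduction}
In crystallography and diffraction imaging, detectors record the intensity of a wave and lose its phase. The real-valued model of this situation asks for a nonzero vector $\bx\in\R^n$, up to sign, given the vectors $\ba_k\in\R^n$ and the numbers
\begin{equation}\label{eq:problem}
y_k=(\ba_k^\top\bx)^2,\quad k=1,\cdots,m.
\end{equation}
Throughout, the $\ba_k\sim\N(0,\BI_n)$ are independent.

With $m$ proportional or nearly proportional to $n$, the system \eqref{eq:problem} can be solved by convex relaxation \cite{CSV}, or by gradient methods started close to the solution \cite{CLS,CC}. A careful start is less important when the loss function has no spurious local minima. For the least squares loss
\[
\tilde f(\bz)=\frac1{2m}\sum_{k=1}^m\big((\ba_k^\top\bz)^2-y_k\big)^2,
\]
this property was proved by Sun, Qu and Wright \cite{SQW} for $m\gtrsim n\log^3n$, and by Cai, Huang, Li and Wang \cite{CHLW23} for $m\gtrsim n\log n$. McRae \cite{McRae} derived the latter result from a deterministic criterion.

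Li, Cai and Wei \cite{LCW} reached the optimal order $m\gtrsim n$ by switching off the large terms of $\tilde f$. Other losses with the same guarantee were found later \cite{CHLW21,CHLW22a,CHLW22b}. Those results do not cover the loss of \cite{LCW}, for which the original proof is the only one we know. The purpose of this paper is to give a much shorter one.

\subsection{Motivation and main result}
Let $1<\beta<\gamma$ and $L\ge1$. An activation function is a twice differentiable $h:[0,\infty)\to[0,1]$ with
\begin{equation}\label{eq:h}
h=1\mbox{ on }[0,\beta],\qquad h=0\mbox{ on }[\gamma,\infty),\qquad |h'|,\,|h''|\le L.
\end{equation}
The loss function of \cite{LCW} is defined for $\bz\ne0$ by
\begin{equation}\label{eq:loss}
f(\bz)=\frac1{2m}\sum_{k=1}^m\big((\ba_k^\top\bz)^2-y_k\big)^2H_k(\bz),\qquad
H_k(\bz)=h\Big(\frac{(\ba_k^\top\bz)^2}{\|\bz\|^2}\Big)\,h\Big(\frac{m\,y_k}{\|\by\|_1}\Big).
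\end{equation}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $h$ satisfy \eqref{eq:h} with $\gamma>\beta\ge C_0\log(2L)$, and let $m\gtrsim n$. Then, with probability at least $1-e^{-\Omega(m)}$, for every $\bx\neq0$ the only local minimizers of $f$ are $\pm\bx$, and every other critical point $\bz$ satisfies
\[
\lambda_{\min}\big(\nabla^2f(\bz)\big)\le-\tfrac12\|\bx\|^2 .
\]
The constants hidden in $m\gtrsim n$ and $\Omega(m)$ depend only on $\gamma$ and $L$.
\end{theorem}

This contains \cite[Theorem~1.1]{LCW}, where $\bx$ is fixed, $L=O(1)$, the ratio $\gamma/\beta$ is a constant, and $\beta$ is sufficiently large.

The proof in \cite{LCW} divides $\R^n$ into five regions, locates the critical points, and estimates the twelve terms of $\nabla^2f$ one at a time. It uses six technical lemmas and a uniform bound on truncated covariance matrices from \cite{CW}. Two observations let us avoid this work.

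First, there is no need to locate the critical points. If $\bz^\top\bx\ge0$ and $\bd=\bz-\bx\ne0$, we show that
\begin{equation}\label{eq:key}
\bd^\top\nabla^2f(\bz)\bd-6\,\bd^\top\nabla f(\bz)
\end{equation}
is negative everywhere outside a neighborhood of the origin. On the line through $\bx$ and $\bz$, the $k$-th term of $f$ has the constant factor $(\ba_k^\top\bd)^2$. All errors are therefore proportional to $\|\bd\|^2$, and points close to $\bx$ need no separate treatment.

Second, the terms containing $h'$ and $h''$ need no concentration estimates of their own. After normalization, each summand of \eqref{eq:key} has two crude upper bounds: one has nearly the right mean, and the other is quadratic. Their minimum is a quadratic form minus a compactly supported Lipschitz function, so it concentrates uniformly once $m\gtrsim n$.

Several ingredients come from earlier work. Testing both the gradient and the Hessian in the one direction $\bd$ is the method of Ge, Jin and Zheng \cite[Lemma~7]{GJZ}, who use the coefficient $4$. With the coefficient $6$ and with $\tilde f$ in place of $f$, the quantity \eqref{eq:key} equals
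\[
\frac4m\sum_{k=1}^my_k(\ba_k^\top\bd)^2-\frac6m\sum_{k=1}^m\big((\ba_k^\top\bz)^2-y_k\big)^2,
\]
and a comparison of two such sums underlies McRae's analysis \cite{McRae}. Those two papers treat losses that are quadratic in $\bz\bz^\top$, possibly with a regularizer, whereas the weights in \eqref{eq:loss} depend on $\bz$. Near the origin we use the radial derivative, as in \cite{LCW}. Passing to a Lipschitz bound before taking a union over a net is a standard device; see for example \cite{CC,CHLW22a}.

\subsection{Organization and notation}
Section~\ref{sec:results} states two inequalities for $f$ and deduces Theorem~\ref{thm:main}. They are proved in Section~\ref{sec:proofs} from one technical lemma, whose proof is in Section~\ref{sec:tech}. Section~\ref{sec:conclusion} has closing remarks, and Appendix~\ref{sec:aux} lists the textbook facts we use.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\by\|_1=\sum_ky_k$. The symbol $\E$ denotes expectation over a fresh vector $\ba\sim\N(0,\BI_n)$ only. We write $m\gtrsim n$ for $m\ge Cn$ and $\Omega(m)$ for a quantity at least $cm$, where $C,c>0$ may depend on $\gamma$ and $L$. Constants in $O(\cdot)$ are absolute.

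\section{Geometric landscape of the loss function}\label{sec:results}
Since $f(-\bz)=f(\bz)$, it is enough to study the points $\bz\ne0$ with $\bz^\top\bx\ge0$. We split them into two regions:
\begin{itemize}
\item $\MR_1:=\{\bz:\ \bz^\top\bx\ge0,\ 0<\|\bz\|\le\frac15\|\bz+\bx\|\}$,
\item $\MR_2:=\{\bz:\ \bz^\top\bx\ge0,\ \|\bz\|>\frac15\|\bz+\bx\|\}$.
\end{itemize}
The next two theorems are stated under the hypotheses of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:R1}
With probability at least $1-e^{-\Omega(m)}$, all $\bx\ne0$ and $\bz\in\MR_1$ satisfy
\[
\bz^\top\nabla f(\bz)\le-\tfrac12\|\bz\|^2\|\bz+\bx\|^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:R2}
With probability at least $1-e^{-\Omega(m)}$, all $\bx\ne0$ and $\bz\in\MR_2$ satisfy
\[
\bd^\top\nabla^2f(\bz)\bd-6\,\bd^\top\nabla f(\bz)\le-\tfrac12\|\bd\|^2\|\bz+\bx\|^2,\qquad\mbox{where }\bd=\bz-\bx .
\]
\end{theorem}

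Theorem~\ref{thm:main} follows at once. The points $\pm\bx$ are global minimizers, since $f\ge0=f(\pm\bx)$. Let $\bz\ne\bx$ be a critical point with $\bz^\top\bx\ge0$. By Theorem~\ref{thm:R1} it lies in $\MR_2$. As $\|\bz+\bx\|\ge\|\bx\|$, Theorem~\ref{thm:R2} gives $\bd^\top\nabla^2f(\bz)\bd\le-\frac12\|\bx\|^2\|\bd\|^2$. This is the eigenvalue bound, and it shows that $\bz$ is not a local minimizer.

The origin, where \eqref{eq:loss} is undefined, causes no trouble. By Theorem~\ref{thm:R1}, $f$ strictly decreases along every ray leaving the origin as long as $\|\bz\|\le\|\bx\|/5$. If $f(0)$ is defined by reading $0/0$ as $0$, then $f(0)\ge\lim_{\tau\downarrow0}f(\tau\bz)$ for every $\bz\ne0$, so the origin is a strict local maximizer.

\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}
\subsection{Technical lemma}
Let $\MM$ be the set of $5\times n$ matrices whose rows have norm at most $1$. The lemma says that the empirical mean of a truncated polynomial cannot much exceed the Gaussian mean of the polynomial itself.

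\begin{lemma}\label{lem:tech}
For every polynomial $q$ on $\R^5$ there is a constant $C_q$ with the following property. Let $B\ge2$, $\gamma>\beta\ge C_q\log B$ and $m\gtrsim n$. Then, with probability at least $1-e^{-\Omega(m)}$,
\[
\frac1m\sum_{k=1}^mT_k\le\E\,q(\BM\ba)+\frac12
\]
for all $\BM\in\MM$ and all real numbers $T_1,\cdots,T_m$ such that
\[
\mbox{\rm(a) } T_k=q(\bxi_k)\mbox{ if }\rho_k\le\beta/2,\qquad
\mbox{\rm(b) } T_k=0\mbox{ if }\rho_k\ge2\gamma,\qquad
\mbox{\rm(c) } |T_k|\le B(1+\rho_k)^3\|\bxi_k\|^2 .
\]
Here $\bxi_k=\BM\ba_k$ and $\rho_k=\max\{\xi_{k,1}^2,\xi_{k,2}^2\}$. The hidden constants depend only on $q$, $B$ and $\gamma$.
\end{lemma}

We will apply the lemma to two fixed polynomials with $B=O(L)$, and this determines $C_0$. We also assume that $\|\frac1m\sum_k\ba_k\ba_k^\top-\BI_n\|\le\frac12$, which has probability at least $1-e^{-\Omega(m)}$ by Lemma~\ref{lem:cov}. None of these events depends on $\bx$ or $\bz$.

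The two proofs share the following setup. We may assume $\bd=\bz-\bx\ne0$, since $\bx\notin\MR_1$ and Theorem~\ref{thm:R2} is trivial at $\bz=\bx$. Both inequalities are homogeneous of degree four in $(\bz,\bx)$, so we normalize $\|\bz+\bx\|=1$. Because $\bz^\top\bx\ge0$, this gives $\|\bz\|,\|\bx\|,\|\bd\|\le1$. Hence
\[
\BM=\Big[\ \frac{\bz}{\|\bz\|},\ \ \frac{\bx}{\|\bx\|},\ \ \bz,\ \ \bx,\ \ \frac{\bd}{\|\bd\|}\ \Big]^\top\in\MM,
\qquad\mbox{and}\qquad(\ba_k^\top\bz)^2,\ (\ba_k^\top\bx)^2\le\rho_k .
\]
The first argument of $h$ in $H_k(\bz)$ is $\xi_{k,1}^2$. The second lies between $\frac23\xi_{k,2}^2$ and $2\xi_{k,2}^2$, because $\frac12\|\bx\|^2\le\frac1m\|\by\|_1\le\frac32\|\bx\|^2$. Therefore
\begin{equation}\label{eq:flat}
H_k\equiv1\mbox{ near $\bz$ if }\rho_k\le\beta/2,\qquad H_k\equiv0\mbox{ near $\bz$ if }\rho_k\ge2\gamma .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:R1}}
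Since $H_k(\tau\bz)=H_k(\bz)$ for $\tau>0$, differentiating $f(\tau\bz)$ at $\tau=1$ gives
\[
\frac{\bz^\top\nabla f(\bz)}{\|\bz\|^2}=\frac1m\sum_{k=1}^mT_k,\qquad T_k=q(\bxi_k)H_k(\bz),\qquad q(\bxi)=2\xi_1^2(\xi_3^2-\xi_4^2).
\]
Conditions (a) and (b) follow from \eqref{eq:flat}, and (c) holds with $B=2$. In $\MR_1$ we have $\|\bz\|\le\frac15$, and so $\|\bx\|\ge\frac45$. The Gaussian moment formula \eqref{eq:wick} yields
\[
\E\,q(\BM\ba)=6\|\bz\|^2-2\|\bx\|^2-4\frac{(\bz^\top\bx)^2}{\|\bz\|^2}\le\frac6{25}-\frac{32}{25}<-1 .
\]
By Lemma~\ref{lem:tech}, $\frac1m\sum_kT_k\le-\frac12$.\qed

\subsection{Proof of Theorem~\ref{thm:R2}}
We restrict $f$ to the line $\bz_\tau=\bx+\tau\bd$, which passes through $\bz$ at $\tau=1$. Fix $k$, and put $t=\ba_k^\top\bx$, $u=\ba_k^\top\bd$ and $v=\ba_k^\top(\bz+\bx)=2t+u$. Since $(\ba_k^\top\bz_\tau)^2-y_k=\tau u(2t+\tau u)$, the $k$-th term of $mf(\bz_\tau)$ is
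\[
u^2P(\tau)G(\tau),\qquad\mbox{where}\quad P(\tau)=\tfrac12\tau^2(2t+\tau u)^2,\quad G(\tau)=H_k(\bz_\tau).
\]
Evaluating all functions of $\tau$ at $\tau=1$, we obtain
\[
\frac{\bd^\top\nabla^2f(\bz)\bd-6\,\bd^\top\nabla f(\bz)}{\|\bd\|^2}=\frac1m\sum_{k=1}^mT_k,\qquad
T_k=\xi_{k,5}^2\big[(P''-6P')G+(2P'-6P)G'+PG''\big],
\]
where $P=\frac12v^2$, $P'=uv+v^2$ and $P''=u^2+4uv+v^2$. By \eqref{eq:flat}, conditions (a) and (b) hold for the polynomial
\[
q(\bxi)=\xi_5^2\,(u^2-2uv-5v^2),\qquad\mbox{with }u=\xi_3-\xi_4,\quad v=\xi_3+\xi_4 .
\]

To check (c), note that $t^2,u^2,v^2\le4\rho_k$, so $P$, $P'$ and $P''$ are $O(\rho_k)$. Up to a constant factor in $[0,1]$, $G(\tau)$ equals $h(\sigma(\tau))$ with $\sigma(\tau)=(t+\tau u)^2/\|\bz_\tau\|^2$. At $\tau=1$ the denominator is at least $\frac1{25}$, because $\bz\in\MR_2$. Its derivatives $2\bz^\top\bd$ and $2\|\bd\|^2$ are at most $2$ in absolute value. Hence $\sigma'$ and $\sigma''$ are $O(\rho_k)$, and the chain rule gives
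\[
|G|\le1,\qquad |G'|\le L|\sigma'|=O(L\rho_k),\qquad |G''|\le L\big(|\sigma'|^2+|\sigma''|\big)=O\big(L(1+\rho_k)^2\big).
\]
Thus (c) holds with $B=O(L)$.

Finally, let $\alpha=\|\bd\|^2\le1$ and $\kappa=\bd^\top(\bz+\bx)$. By \eqref{eq:wick}, the Gaussian means of $u^4$, $u^3v$ and $u^2v^2$ are $3\alpha^2$, $3\alpha\kappa$ and $\alpha+2\kappa^2$. Therefore
\[
\alpha\,\E\,q(\BM\ba)=3\alpha^2-6\alpha\kappa-5\alpha-10\kappa^2=4\alpha^2-5\alpha-(\alpha+3\kappa)^2-\kappa^2\le-\alpha .
\]
By Lemma~\ref{lem:tech}, $\frac1m\sum_kT_k\le-\frac12$.\qed

\section{Proof of the technical lemma}\label{sec:tech}
We bound every $T_k$ by one fixed function of $\bxi_k$, namely
\[
\psi(\bxi)=\min\Big\{q(\bxi)+\tfrac18e^{\|\bxi\|^2/20},\ K\|\bxi\|^2\Big\},\qquad K=B(1+2\gamma)^3 .
\]

\paragraph{Pointwise bound}
We claim that $T_k\le\psi(\bxi_k)$. Conditions (b) and (c) give $T_k\le K\|\bxi_k\|^2$. The other bound follows from (a) when $\rho_k\le\beta/2$. Otherwise $\|\bxi_k\|^2\ge\rho_k>\beta/2$, and by (c),
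\[
T_k-q(\bxi_k)\le B(1+\|\bxi_k\|^2)^4+|q(\bxi_k)|\le C'B\,e^{\|\bxi_k\|^2/40}\le C'B\,e^{-\beta/80}\,e^{\|\bxi_k\|^2/20},
\]
where $C'$ depends only on $q$. Since $B\ge2$, we can choose $C_q$ so that $\beta\ge C_q\log B$ implies $C'Be^{-\beta/80}\le\frac18$. This proves the claim.

\paragraph{Mean}
By convexity, $e^{\|\bxi\|^2/20}\le\frac15\sum_{i=1}^5e^{\xi_i^2/4}$. Each coordinate $\xi_i$ of $\BM\ba$ is a centered Gaussian of variance at most $1$, so $\E\,e^{\xi_i^2/4}\le\sqrt2$. Hence
\begin{equation}\label{eq:mean}
\E\,\psi(\BM\ba)\le\E\,q(\BM\ba)+\tfrac14\qquad\mbox{for all }\BM\in\MM .
\end{equation}

\paragraph{Concentration}
Write $\psi(\bxi)=K\|\bxi\|^2-\phi(\bxi)$. The function $\phi$ is nonnegative and locally Lipschitz. It vanishes outside a ball, because the exponential outgrows every polynomial. So there is $\Lambda>0$, depending only on $q$ and $K$, such that $\phi$ is $\Lambda$-Lipschitz and $0\le\phi\le\Lambda$. Put $\epsilon=\frac14(5K+7\Lambda+1)^{-1}$.

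Let $\MM_0\subset\MM$ consist of the matrices whose rows lie in a fixed $\epsilon$-net of the unit ball, chosen so that $|\MM_0|\le(3/\epsilon)^{5n}$. By Lemma~\ref{lem:cov}, Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:event}
\Big\|\frac1m\sum_{k=1}^m\ba_k\ba_k^\top-\BI_n\Big\|\le\epsilon
\qquad\mbox{and}\qquad
\frac1m\sum_{k=1}^m\phi(\BM_0\ba_k)\ge\E\,\phi(\BM_0\ba)-\epsilon\quad\mbox{for all }\BM_0\in\MM_0,
\end{equation}
except with probability at most $2e^{-m\epsilon^2/72}+(3/\epsilon)^{5n}e^{-2m\epsilon^2/\Lambda^2}=e^{-\Omega(m)}$ when $m\gtrsim n$.

Assume \eqref{eq:event}. Given $\BM\in\MM$, choose $\BM_0\in\MM_0$ whose rows are within $\epsilon$ of those of $\BM$. The first part of \eqref{eq:event} and the Cauchy--Schwarz inequality give
\[
\frac1m\sum_{k=1}^m\|\BM\ba_k\|^2\le\E\|\BM\ba\|^2+5\epsilon,\qquad
\frac1m\sum_{k=1}^m\|(\BM-\BM_0)\ba_k\|\le4\epsilon,\qquad
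\E\|(\BM-\BM_0)\ba\|\le3\epsilon .
\]
By the last two bounds, the second part of \eqref{eq:event} holds for $\BM$ with an extra error of $7\Lambda\epsilon$. Altogether,
\[
\frac1m\sum_{k=1}^mT_k\le\frac1m\sum_{k=1}^m\psi(\BM\ba_k)\le\E\,\psi(\BM\ba)+(5K+7\Lambda+1)\epsilon\le\E\,q(\BM\ba)+\frac12,
\]
where the last step uses \eqref{eq:mean}.\qed

\section{Conclusion and outlook}\label{sec:conclusion}
The theorem of Li, Cai and Wei follows from two one-variable computations and one scalar concentration estimate. Their longer argument also shows along the way that $f$ is strongly convex near $\pm\bx$, and it locates the saddle points and finds a direction of positive curvature at each. These facts are not part of their main theorem, and we neither use nor reprove them.

Theorem~\ref{thm:R2} also applies at points that are not critical. It implies that every $\bz\in\MR_2$ satisfies $\|\nabla f(\bz)\|\ge\frac1{24}\|\bx\|^2\|\bz-\bx\|$ or $\lambda_{\min}(\nabla^2f(\bz))\le-\frac14\|\bx\|^2$.

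It is natural to ask for an equally short argument in the complex case. A different test direction would be needed. For complex Gaussian measurements, the expected least squares loss has saddle points at $\bz\perp\bx$ with $\|\bz\|^2=\frac12\|\bx\|^2$, and its curvature there along $\bz-\bx$ is exactly zero.

\appendix
\section{Auxiliary lemmas}\label{sec:aux}
\begin{lemma}[{\cite[Corollary~5.35]{Ver12}}]\label{lem:cov}
If $0<\epsilon<1$ and $m\ge36n/\epsilon^2$, then $\|\frac1m\sum_{k=1}^m\ba_k\ba_k^\top-\BI_n\|\le\epsilon$ with probability at least $1-2e^{-m\epsilon^2/72}$.
\end{lemma}
The cited result places all singular values of an $m\times n$ standard Gaussian matrix within $\sqrt n+r$ of $\sqrt m$, with probability at least $1-2e^{-r^2/2}$. The form above is the case $r=\epsilon\sqrt m/6$.

\begin{lemma}[{\cite[Corollary~4.2.13 and Theorem~2.2.6]{Ver18}}]
Let $0<\epsilon<1$. The unit ball of $\R^n$ contains an $\epsilon$-net with at most $(3/\epsilon)^n$ points. The average of $m$ independent random variables with values in $[0,\Lambda]$ falls more than $\epsilon$ below its mean with probability at most $e^{-2m\epsilon^2/\Lambda^2}$ (Hoeffding's inequality).
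\end{lemma}

\begin{lemma}[Isserlis' formula]
For all $\bb,\bb_1,\bb_2\in\R^n$,
\begin{equation}\label{eq:wick}
\E\,(\ba^\top\bb)^2(\ba^\top\bb_1)(\ba^\top\bb_2)=\|\bb\|^2\,\bb_1^\top\bb_2+2(\bb^\top\bb_1)(\bb^\top\bb_2).
\end{equation}
\end{lemma}

\end{document}
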